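# Close Calls: Randomization Inference Meets Market Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Research designs based on centralized school assignment treat applicants near admission cutoffs as randomly assigned. The supporting theory fixes the number of schools and lets cutoffs converge. This paper removes the large-market approximation. Suppose $n$ applicants each list at most $L$ schools, tie-breakers are independent across applicants, and non-lottery tie-breakers have $\Lambda$-Lipschitz log densities. Round the latter to cells of width $\delta$, break the resulting ties by lottery, and rerun student-proposing deferred acceptance. In every finite market, the joint distribution of the cells and all $n$ assignments changes by at most $L\sqrt{n(\Lambda\delta)^3}$ in total variation. The bound does not depend on the number of schools, their capacities, preferences, or priorities, and the distance can tend to one when $n\delta^3\to\infty$. Randomization tests based on any statistic of the match are valid up to this error. For a constant treatment effect with bounded residuals, a closed-form instrument gives finite-sample confidence intervals. It attains the optimal rate $n^{-1/3}$ when its first stage is of order $n\delta$. For school-specific tie-breakers, undersmoothed pooled regression discontinuity contrasts with a convergent variance estimate have their usual normal limit if there are $o(\sqrt{n/\delta})$ schools. That restriction cannot be dropped.

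## 1 Introduction

Centralized assignment has become a leading source of evidence on school effectiveness. The deferred acceptance (DA) algorithm rations seats with tie-breakers: lottery numbers at some schools, and test scores or similar criteria at "screened" schools. Abdulkadiroğlu, Angrist, Narita, and Pathak (2022; hereafter AANP), extending their 2017 analysis of lotteries, show how to exploit both. Their local propensity score treats an applicant near a screened cutoff as if a coin decided her admission, in the manner of a regression discontinuity (RD) design.

That argument is made for a continuum of applicants, where cutoffs are constants. Its finite-market justification holds the set of schools fixed and lets capacities grow. A match like New York City's, however, has hundreds of programs, many of them small, and each cutoff is somebody's tie-breaker. Reversing one close call starts a chain of rejections that can move other cutoffs and change who else has a close call. In addition, a propensity score describes one applicant at a time, while inference depends on the joint distribution of assignments. Is the match, taken as a whole, an experiment?

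This paper shows that it nearly is, provided tie-breakers are independent across applicants and smoothly distributed. The experiment is a *local lottery*: round each screened tie-breaker to a cell of width $\delta$, order applicants at random within cells, and run DA. Theorem 1 bounds the total variation distance between this experiment and the actual match. For lists of bounded length the bound is of order $\sqrt{n\delta^3}$. Schools may have a single seat and may share tie-breakers in any pattern. Every applicant may have her own type and score distribution. Stable assignments need not be unique, and cutoffs need not converge.

Two facts about DA drive the result. First, the close calls at the final cutoffs certify the whole outcome, including the identity of the close calls themselves. As a result, selection of these applicants by the market contributes no first-order term to the relative entropy. Second, however long the rejection chains, the expected number of close calls is of order at most $n\delta$.

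The theorem delivers the randomization inference that AANP list as a next step, along with error bounds under unrestricted effect heterogeneity. The same reasoning shows that suitably weighted close calls are orthogonal to all orders. This property yields finite-sample confidence intervals for a constant effect with bounded residuals (Theorem 2). For school-specific tie-breakers, it also shows how many schools a conventional pooled RD contrast can tolerate (Theorem 3).

The closest work on inference is Chen (2023), who shows that estimated cutoffs leave local linear RD asymptotics unchanged when applicants are i.i.d., schools are fixed in number, and cutoffs converge at rate $n^{-1/2}$. Bertanha (2020) allows many cutoffs but takes them as nonrandom. De Chaisemartin and Behaghel (2020) and Fort, Ichino, Rettore, and Zanella (2022) study the bias caused by endogenous cutoffs across separate waiting lists or sites, where no rejection chains link one cutoff to another. Randomization and permutation methods for one fixed cutoff are developed by Cattaneo, Frandsen, and Titiunik (2015), Canay and Kamat (2018), and Bugni and Canay (2021). Rerunning an assignment rule on redrawn inputs is the approach of Borusyak and Hull (2023), who assume a known design, and of Narita and Yata (2021), who perturb one individual's inputs to a fixed rule. Theorem 1 says when a known design can stand in for an unknown one across an entire market.

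The proofs borrow three tools. Lemma 1 is a version of the stable improvement cycle characterization of Erdil and Ergin (2008). The orthogonality argument adapts one used for decision trees and subcube partitions by O'Donnell and Servedio (2007), and combines it with the multiplicative systems of Azuma (1967) and McLeish (1974). Finally, relative entropy bounds in terms of the number of inputs read by a sequential algorithm are known (see Dewan and Muirhead, 2021). Applied to the rounds of DA, such bounds charge for every near-tie met along the way, and there can be order $n$ of these. The argument here charges only for those at the final cutoffs.

Section 2 defines the local lottery, and Section 3 works through two small examples. Section 4 gives the main theorem and its uses. Section 5 turns to pooled RD. Proofs appear in the appendix.

## 2 Using a Local Lottery to Mimic the Match

There are $n$ applicants and $S$ schools. School $s$ has $q_s\ge1$ seats, and option $0$ (no seat) has unlimited capacity. Applicant $i$ lists at most $L$ schools in strict order $\succ_i$, all preferred to $0$. School $s$ gives her priority $\rho_{is}$ and uses tie-breaker $v(s)$. Her *position* at $s$ is the pair $(\rho_{is},R_{iv(s)})$. Positions are compared lexicographically, and smaller is better. Exact ties, which have probability zero, are broken by applicant index.

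Consider an assignment $\mu$ that respects lists and capacities. Applicant $i$ is *waiting* at $s$ if $s\succ_i\mu_i$. She is a *contender* at $s$ if she is waiting or seated there. The assignment is *stable* if every school with someone waiting is full, and everyone seated there is positioned ahead of everyone waiting. Student-proposing DA produces the stable assignment that all applicants weakly prefer to every other stable assignment (Gale and Shapley, 1962).

Lists, priorities, and potential outcomes are held fixed. Randomness comes from $R_i$, the vector of tie-breakers used by the schools on $i$'s list. Its distribution is unknown and varies with $i$, so it may be related to her potential outcomes. Let $D_i$ indicate an offer from a set of treated schools, such as AANP's Grade A schools. Some results use their constant-effects model,
$$Y_i=\beta C_i+\eta_i, \tag{1}$$
where $Y_i$ is an outcome, $C_i$ measures enrollment, and $\eta_i$ is fixed. Enrollment may depend on the match in any way.

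Before seeing the tie-breakers, divide the range of each screened tie-breaker into bounded intervals, called *cells*. A lottery number has the single cell $[0,1]$. Let $G$ record the cell of every $R_{iv}$, and let $U_{iv}\in[0,1]$ be the relative location of $R_{iv}$ in its cell.

Write $P$ for the true distribution of the tie-breakers. The *local lottery* $Q$ gives $G$ its true distribution but makes all the $U_{iv}$ independent and uniform given $G$. An analyst can simulate $Q$ given $G$ by redrawing the $U_{iv}$ and rerunning DA, with cutoffs free to move in each run.

## 3 From Close Calls to Coin Flips in Small Markets

Start with $n/2$ one-seat schools, each with two applicants of its own. With cells of width $\delta$, order $n\delta$ pairs share a cell. Each such contest is a coin flip with bias of order $\delta$. The combined bias is of order $n\delta^2$, while the noise is of order $\sqrt{n\delta}$. This comparison limits what any theorem can promise.

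**Proposition 1 (A Limit on Cell Width).** *In this market, let the two applicants to each school have independent standard logistic tie-breakers centered at $-1$ and $1$. If $\delta\to0$ and $n\delta^3\to\infty$, the total variation distance between the distributions of $(G,\mu)$ under $P$ and $Q$ tends to one.*

Once schools interact, close calls need not resemble coin flips at all. The following market is a version of the interrupter example in Kesten (2010). Schools $a$ and $b$ have one seat each, and only $a$ is treated.

- Applicant 1 lists $a$ then $b$. Applicant 2 lists $b$ then $a$. Applicant 3 lists only $a$.
- School $a$ gives top priority to 2 and orders 1 and 3 by a test score.
- School $b$ gives 1 priority over 2.

If 1 has a better score than 3, she is seated at $a$. Otherwise 3 displaces 1 at $a$, then 1 displaces 2 at $b$, and finally 2 displaces 3 at $a$. Applicant 3 is never seated. Whenever 1 and 3 narrowly straddle the cutoff, the estimated local propensity score is one-half for both, yet the winner is always 1. Comparing them across many copies of this market confounds the school effect with the difference between two kinds of applicant, at any bandwidth.

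The local lottery handles this example correctly, since rerunning DA reproduces the rejection chain. The question is whether such feedback can amplify the small errors in the lottery approximation beyond what Proposition 1 allows. The next section shows that it cannot.

## 4 The Match as a Lottery

### 4.1 Key Assumptions and Main Theorem

**Assumption 1 (Independence).** *The vectors $R_1,\dots,R_n$ are independent and have densities. An applicant's lottery numbers are uniform on $[0,1]$, and are independent of each other and of her screened tie-breakers.*

**Assumption 2 (Local Flatness).** *There are numbers $\varepsilon\le1$ and $\kappa$ such that, for every $i$:*

*(i) the density $p_i$ of $U_i$ given $G$ satisfies $|\log p_i|\le\varepsilon$;*

*(ii) each screened $R_{iv}$ falls in any given cell with probability at most $\kappa$.*

An applicant's screened tie-breakers may be dependent. Call them *$\Lambda$-smooth* if they are real-valued with a positive joint density $f_i$ whose logarithm is $\Lambda$-Lipschitz in the sup norm. With cells of width $\delta\le1/\Lambda$, Assumption 2 then holds with $\varepsilon=\Lambda\delta$ and $\kappa=\Lambda\delta/2$. The value of $\kappa$ follows because a density on the line with $\Lambda$-Lipschitz logarithm is at most $\Lambda/2$. As in AANP, smoothness is conditional on reported lists. Bertanha, Luflade, and Mourifié (2024) discuss how strategic reporting can violate it.

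The *runner-up* at school $s$, denoted $r(s)$, is the best-positioned applicant waiting there, if there is one. The *tie group* $T_s$ consists of the contenders at $s$ who have the same priority at $s$ and the same cell on $v(s)$ as the runner-up, herself included. When $|T_s|\ge2$, its members have a *close call* at $s$. Define
$$J=\{(i,v(s)): i\in T_s,\ |T_s|\ge2\},\qquad H=(G,\mu,r,U_J).$$
The *record* $H$ contains all cells, all assignments, the runners-up, and the exact tie-breakers involved in close calls. Let $P_H$ and $Q_H$ be its distributions. Let $N$ be the number of applicants with a close call at a screened school.

**Theorem 1 (Lottery Equivalence).** *Under Assumptions 1 and 2, the following hold in every finite market.*

*(a) The relative entropies satisfy*
$$\mathrm{KL}(P_H\|Q_H)\le\varepsilon^2E_P[N],\qquad \mathrm{KL}(Q_H\|P_H)\le\varepsilon^2E_Q[N],$$
*both unconditionally and conditionally on $G$.*

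*(b) Both $E_P[N]$ and $E_Q[N]$ are at most $L(L+3)\kappa n$.*

*(c) Consequently,*
$$\mathrm{TV}(P_H,Q_H)\le d:=L\varepsilon\sqrt{2\kappa n}.$$
*With $\Lambda$-smooth tie-breakers and cells of width $\delta\le1/\Lambda$, this bound is $d=L\sqrt{n(\Lambda\delta)^3}$.*

Part (c) means that the actual match can be coupled with the local lottery so that, with probability at least $1-d$, every applicant gets the same seat in both. For fixed $L$ and $\Lambda$, the distance vanishes when $n\delta^3\to0$. Proposition 1 shows that the exponent is the right one. Up to constants, the most tangled market is no further from a lottery than a collection of two-person contests.

A bound valid for arbitrary mechanisms would compare all $n$ vectors $U_i$ with uniform draws, giving a distance of order $\varepsilon\sqrt n$. That requires $\delta=o(n^{-1/2})$ and leaves $o(n^{1/2})$ close calls to study. Theorem 1 permits any $\delta=o(n^{-1/3})$, and hence up to $o(n^{2/3})$ close calls.

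### 4.2 Randomization Inference

Consider a null hypothesis under which an observable vector $W$ is fixed. In a balance test, $W$ is a baseline covariate. In a test of $\beta=\beta_0$ in (1), $W_i=Y_i-\beta_0C_i$. Choose any statistic $t(H,W)$, draw $m$ independent local lotteries given $G$ with records $H^1,\dots,H^m$, and compute
$$\hat p=\frac{1+\#\{k:t(H^k,W)\ge t(H,W)\}}{m+1}.$$

**Corollary 1 (Randomization Tests).** *Under Assumptions 1 and 2 and the null hypothesis,*
$$P(\hat p\le\alpha)\le\alpha+d,\qquad P(\hat p\le\alpha\mid G)\le\alpha+\varepsilon\sqrt{E_Q[N\mid G]/2}.$$

The statistic may use realized cutoffs to select a sample or build controls. It could, for instance, be AANP's score-controlled reduced form, computed from rounded tie-breakers. The expectation in the second bound can be simulated, so $\varepsilon$ serves as a single sensitivity parameter.

Other design-based arguments carry over in the same way. To allow unrestricted heterogeneity, let $Y_i=Y_i(\mu_i)$, where $Y_i(s)\in[0,1]$ is $i$'s potential outcome if offered $s$. Let $\mathcal F_i=(G,\mu_1,\dots,\mu_{i-1})$ and define
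$$\psi_i=Q(D_i=1\mid\mathcal F_i),\qquad \Delta_i=E_Q[Y_i\mid D_i=1,\mathcal F_i]-E_Q[Y_i\mid D_i=0,\mathcal F_i],$$
with $\Delta_i=0$ if $\psi_i\in\{0,1\}$. The sequential score $\psi_i$ is known, though it may be costly to compute. Since potential outcomes are fixed, $\Delta_i$ is a causal contrast for applicant $i$ between her treated and untreated options. Let $I=\sum_i\psi_i(1-\psi_i)$.

**Corollary 2 (Heterogeneous Effects).** *Under Assumptions 1 and 2, for any fixed $\lambda\in(0,1]$, with $P$-probability at least $1-\alpha-d$,*
$$\Big|\sum_i(D_i-\psi_i)Y_i-\sum_i\psi_i(1-\psi_i)\Delta_i\Big|\le\lambda I+\frac{\log(2/\alpha)}{\lambda}.$$

Dividing by $I$ gives a confidence interval for a convex average of offer effects.

### 4.3 Treatment Effect Estimation

Under constant effects, simulation is unnecessary. Choose weights $w_{iv}\in[-1,1]$, which may depend on $G$, and define the *close-call instrument*
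$$Z_i=\frac1L\sum_{v:(i,v)\in J}w_{iv}(1-2U_{iv}).$$
This measures how lucky $i$ was within her cell, counting only close calls. Tie groups in which everyone loses are included, and this is what repairs the three-applicant example. Let $F=\sum_iZ_iC_i$ be the first stage and $\hat\beta=\sum_iZ_iY_i/F$.

**Theorem 2 (Finite-Sample Intervals and the Optimal Rate).** *Suppose Assumptions 1 and 2 and model (1) hold, with $|\eta_i|\le1$.*

*(a) In every market, for any fixed $\lambda\in(0,e^{-\varepsilon}/2]$, with probability at least $1-\alpha$ given $G$,*
$$\Big|\sum_iZ_iY_i-\beta F\Big|\le(e^\varepsilon-1)\sum_i|Z_i|+\lambda e^{2\varepsilon}\sum_iZ_i^2+\frac{\log(2/\alpha)}{\lambda}.$$

*(b) Fix $L$ and $\Lambda$. Let tie-breakers be $\Lambda$-smooth, take $\delta=n^{-1/3}$, and put zero weight on lottery numbers. Along any sequence of markets with $n\delta/F=O_P(1)$, we have $\hat\beta-\beta=O_P(n^{-1/3})$.*

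*(c) No estimator improves on this rate uniformly. Take one screened school with $n/2$ seats and $C_i=D_i$. There is a $c>0$ such that, for all large even $n$, every estimator errs by at least $cn^{-1/3}$ with probability at least $1/4$ for some $\beta$, $\eta$, and $2$-smooth tie-breakers.*

Part (a) does not require $d$ to be small. Its first term allows for bias, and that term vanishes in a match with lottery tie-breaking only.

The condition on $F$ in part (b) is an instrument relevance condition, and $F$ is observed. To see what determines it, suppose each tie-breaker is used only by treated schools (set $w_{iv}=1$) or only by untreated schools (set $w_{iv}=-1$). Improving an applicant's positions never worsens her DA assignment (Balinski and Sönmez, 1999). If, after $R_{iv}$ improves, she holds an option that does not use $v$, the new assignment was already stable, so she has not moved. Thus $w_{iv}D_i$ is nonincreasing in $U_{iv}$, and equation (3) in the appendix gives
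$$E_Q[Z_iD_i]=\frac1L\sum_vE_Q[c_{iv}(1-c_{iv})].$$
Here $c_{iv}$ is the value of $U_{iv}$ at which $D_i$ switches with all other tie-breakers fixed, or zero if it never switches. Every close call that can change an applicant's treatment offer adds to the expected first stage for offers.

## 5 A Brief Report on Pooled RD

Many studies center scores at realized cutoffs, pool schools, and compare contenders on either side (e.g., Pop-Eleches and Urquiola, 2013). This section examines a kernel version of that design. It uses only screened schools whose tie-breaker is not shared with any other school. The rest of the market is unrestricted.

For each such school, write $R_{is}$ for the tie-breaker and $\tau_s$ for the runner-up's value of it. Let $K$ be a bounded function supported on $[-1,1]$ with
$$\int_{-1}^0K(u)\,du=1,\qquad\int_{-1}^1K(u)u^k\,du=0\quad\text{for }k=0,\dots,p-1,$$
where $p\ge1$. The equivalent kernel of unweighted local linear regression, $K(u)=-\mathrm{sign}(u)(4-6|u|)$, qualifies with $p=2$.

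Set $K_{is}=K((R_{is}-\tau_s)/\delta)$ if $i$ is a contender at $s$ who shares the runner-up's priority and is not herself the runner-up. Set $K_{is}=0$ otherwise. For fixed numbers $|W_{is}|\le1$, define
$$B_i=\sum_sK_{is}W_{is},\qquad B=\sum_iB_i,\qquad V=\sum_iB_i^2.$$
The variance estimate $V$ treats applicants as independent and cutoffs as known.

**Assumption 3 (Higher Smoothness).** *Tie-breakers are $\Lambda$-smooth. In each school-specific coordinate, $f_i$ is $p$ times continuously differentiable, with $|\partial_s^pf_i|\le\Lambda^pf_i$.*

**Theorem 3 (Pooled RD with Many Schools).** *Suppose Assumptions 1 and 3 hold, with $L,\Lambda,p,K$ fixed and $\delta\le1/\Lambda$.*

*(a) There is a constant $c$, depending only on $L,\Lambda,p,K$, such that in every market*
$$\Big(E\big[(B/n\delta)^2\big]\Big)^{1/2}\le c\Big(\frac1{\sqrt{n\delta}}+\delta^p+\frac Sn\Big).$$

*(b) Take any sequence of markets with $n\delta\to\infty$, $n\delta^{2p+1}\to0$, and $V/(n\delta)\to\sigma^2$ in probability for a constant $\sigma>0$. If $S\sqrt{\delta/n}\to0$, then $B/\sqrt V$ converges in distribution to a standard normal.*

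*(c) For each $a>0$, there is a sequence satisfying the other conditions of (b), with $S\sqrt{\delta/n}\to a$, along which $B/\sqrt V$ has a normal limit with nonzero mean.*

The first two terms in (a) are the usual RD noise and bias. Endogenous cutoffs add only $S/n$, the number of schools per applicant. With $p=2$ and $\delta=o(n^{-1/5})$, part (b) permits $S$ of order $n^{3/5}$.

For a test of model (1), take $W_{is}=\pm\eta_i$, with the sign given by the treatment status of $s$. For heterogeneous effects, take $W_{is}=Y_i(s)$. The observed contrast then satisfies
$$\sum_{i,s}K_{is}Y_i=B+\sum_{i,s:\ i\text{ waiting at }s}(-K_{is})\big(Y_i(s)-Y_i(\mu_i)\big).$$
Part (a) bounds its error as an estimate of the kernel-weighted effect of the seats that applicants narrowly missed. Because $W_{is}$ must be fixed, the theorem does not cover samples selected on realized cutoffs at lower-ranked schools. Corollary 1 does.

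## 6 Summary and Next Steps

With independent, smooth tie-breakers and lists of bounded length, a DA match is within order $\sqrt{n\delta^3}$ of an experiment that the analyst can rerun. The research value of centralized assignment therefore does not rest on large schools or on cutoffs that settle down.

Three questions remain open. With two derivatives, Theorem 3 gives the rate $n^{-2/5}$ only for $S=O(n^{3/5})$, and I do not know whether some estimator attains it in every market. The cells are defined on cardinal scores, so data reporting only ranks call for a further argument. Finally, the proof of Theorem 1 suggests looking for self-certifying close calls in mechanisms other than student-proposing DA.

# Appendix

## A Proof of Theorem 1

Given a stable assignment $\mu$, draw an arrow from each school $s$ that has a runner-up to her assigned option, $\mu_{r(s)}$. Each option has at most one outgoing arrow. The first lemma also applies when some capacities are zero.

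**Lemma 1.** *Let $\mu$ be stable.*

*(a) Let $\mu'$ be stable and weakly preferred to $\mu$ by everyone. If someone assigned to $t$ under $\mu$ moves under $\mu'$, then $t$ has a runner-up under $\mu$, and she moves too.*

*(b) $\mu$ is the DA assignment if and only if its arrows form no cycle.*

*Proof.* (a) Anyone who moves goes to a school where she was waiting, and that school is full under $\mu$. So no option's headcount rises. Since headcounts sum to $n$, none changes. Hence some applicant $j$ moves into $t$. She was waiting there, so $r(t)$ exists. If $r(t)$ did not move, she would be waiting at $t$ under $\mu'$ with a better position than $j$. This contradicts stability.

(b) Suppose there is no cycle, and let $\mu'$ be the DA assignment. If anyone moved, repeated use of (a) would produce an infinite path of arrows, which is impossible. So $\mu'=\mu$.

Conversely, given a cycle, move $r(s)$ into $s$ for each $s$ on it. Headcounts are unchanged and waiting sets shrink. Each entrant is ahead of everyone still waiting at her new school. The new assignment is therefore stable, and it is strictly better for the movers. So $\mu$ is not the DA assignment. ∎

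Write $\omega=(\mu,r)$. Let $H^*$ consist of $\omega$ and the runners-up's tie-breakers $\tau_s=R_{r(s)v(s)}$.

**Lemma 2.** *(a) Fix $G$ and a candidate outcome $\omega$, and let $J$ be the set they determine. Whether DA produces $\omega$ depends only on $U_J$.*

*(b) Under Assumption 1, the $R_i$ are independent given $H^*$. The coordinates on which $i$ is a runner-up are fixed. Her other coordinates have their original conditional density, restricted to the box defined by her own comparisons with runners-up.*

*Proof.* By Lemma 1(b), DA produces $\omega$ if and only if two sets of conditions hold. The first set does not involve tie-breakers: $\mu$ respects lists and capacities; every school with someone waiting is full; $r$ selects one waiting applicant at exactly those schools; and the arrows form no cycle. The second set requires, for each such school $s$ and each contender $j\ne r(s)$, that
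$$j\text{ is ahead of }r(s)\text{ at }s\iff\mu_j=s. \tag{2}$$

Priorities and cells settle (2) unless $j\in T_s$. In that case both tie-breakers being compared belong to $J$. This proves (a).

Once the values $\tau_s$ are fixed, each condition in (2) restricts at most one remaining coordinate of one applicant to a half-line. Restricting a product density to a product of boxes gives (b). ∎

For an applicant $j$ and an option $t$, let $\mathcal M(j,t)$ be the market with $j$ removed and, if $t\ne0$, with one fewer seat at $t$. Its DA outcome does not depend on $R_j$.

**Lemma 3.** *Suppose $|T_s|\ge2$ at the DA assignment. For all but at most one $j\in T_s$, school $s$ has a runner-up in the DA outcome of $\mathcal M(j,\mu_j)$, and her tie-breaker $v(s)$ lies in the same cell as $R_{jv(s)}$.*

*Proof.* Define the depth of an option as the number of arrows on the path leading from it. This is finite by Lemma 1(b). Choose $j^*\in T_s$ whose assigned option has the least depth. Since $r(s)\in T_s$ and $\mu_{r(s)}$ has smaller depth than $s$, applicant $j^*$ is waiting at $s$.

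Take any other $j\in T_s$. She is not the runner-up at any school on the path that starts at $\mu_{j^*}$, because $\mu_j$ would then have smaller depth than $\mu_{j^*}$.

The restriction of $\mu$ to the remaining applicants is stable in $\mathcal M(j,\mu_j)$. It has the same path from $\mu_{j^*}$, ending at an option with no runner-up. Let $\mu'$ be the DA assignment of this smaller market, which everyone weakly prefers to the restriction. If $j^*$ moved under $\mu'$, applying Lemma 1(a) along the path would give a runner-up at its endpoint. So $j^*$ does not move, and she is still waiting at $s$.

School $s$ therefore has a runner-up $r'$ under $\mu'$, positioned no worse than $j^*$. Since nobody is worse off under $\mu'$, applicant $r'$ was also waiting at $s$ under $\mu$. She is thus positioned no better than $r(s)$. Both $r(s)$ and $j^*$ have the priority and cell of $T_s$, so $r'$ does too. ∎

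*Proof of Theorem 1(a).* Condition on $G$. Let $\ell_i$ be the integral of $p_i$ over those of $i$'s coordinates that lie outside $J$, evaluated at her coordinates in $J$.

By Lemma 2(a), the event that $\omega$ occurs places no restriction on coordinates outside $J$. Integrating them out shows that
$$\frac{dP_H}{dQ_H}=\prod_i\ell_i.$$
For the same reason, applicants are independent given $H$. Applicant $i$'s coordinates outside $J$ have density $p_i/\ell_i$ under $P$ and are uniform under $Q$. It follows that
$$E_P[1/p_i(U_i)\mid H]=1/\ell_i,\qquad E_Q[p_i(U_i)\mid H]=\ell_i.$$
Taking expectations gives $E_P[1/\ell_i]=1$ and $E_Q[\ell_i]=1$, even though the market chooses $J$. Therefore
$$\mathrm{KL}(P_H\|Q_H)=\sum_iE_P\big[\log\ell_i+\ell_i^{-1}-1\big],\qquad \mathrm{KL}(Q_H\|P_H)=\sum_iE_Q\big[\ell_i-1-\log\ell_i\big].$$

Now $|\log\ell_i|\le\varepsilon$. Moreover, $\ell_i=1$ unless $i$ has a screened coordinate in $J$, since $p_i$ does not depend on lottery numbers. The inequality $e^x-1-x\le x^2$ for $|x|\le1$ gives the conditional bounds. Since $G$ has the same distribution under $P$ and $Q$, averaging gives the unconditional ones.

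*Proof of (b).* When $|T_s|\ge2$, we have $|T_s|\le2(|T_s|-1)$. Lemma 3 then implies
$$N\le2\sum_j\sum_{(s,t)}\mathbf 1\{R_{jv(s)}\text{ lies in the cell of the runner-up at }s\text{ in }\mathcal M(j,t)\}.$$
Here $s$ ranges over screened schools on $j$'s list, and $t$ ranges over $s$, the schools she lists below $s$, and $0$. There are at most $L(L+3)/2$ such pairs. For fixed $(j,s,t)$, the cell in question is determined by the other applicants. Each indicator therefore has mean at most $\kappa$ under either $P$ or $Q$.

*Proof of (c).* Combine (a) and (b) with $L(L+3)\le4L^2$ and Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. ∎

## B Additional Results and Proofs

Throughout, $g$ denotes the standard logistic density, so $(\log g)'(x)=-\tanh(x/2)$.

### B.1 Proof of Proposition 1

Let $f_1(x)=g(x+1)$ and $f_2(x)=g(x-1)$. At each school, define $X=0$ if the two applicants are in different cells. Otherwise let $X=1$ if the first wins and $X=-1$ if the second wins. Then $E_QX=0$, and $E[X^2]\le\delta$ under both distributions.

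The ratio $f_1/f_2$ has a strictly negative derivative. So for $x<y$, the quantity $f_1(x)f_2(y)-f_1(y)f_2(x)$ is nonnegative, and on $[-1,1]$ it is at least $c(y-x)$ for some $c>0$. Integrating over pairs in a common cell gives $E_PX\ge c'\delta^2$ for small $\delta$.

The sum of $X$ over schools thus has means under $P$ and $Q$ that differ by at least $c'n\delta^2/2$. Its variance is at most $n\delta$ under each. When $n\delta^3\to\infty$, Chebyshev's inequality separates the two distributions. ∎

### B.2 Proofs of Corollaries 1 and 2

Under $Q$, the records $H,H^1,\dots,H^m$ are i.i.d. given $G$, so $Q(\hat p\le\alpha\mid G)\le\alpha$. Changing the distribution of $H$ to $P$ changes this probability by at most the total variation distance. Theorem 1 and Pinsker's inequality give Corollary 1.

For Corollary 2, let $X_i=(D_i-\psi_i)Y_i-\psi_i(1-\psi_i)\Delta_i$. Under $Q$ these are martingale differences, with $|X_i|\le1$ and conditional variance at most $\psi_i(1-\psi_i)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, iterated expectations give
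$$E_Q\exp\Big(\pm\lambda\sum_iX_i-\lambda^2I\Big)\le1.$$
By Markov's inequality, the stated bound fails with $Q$-probability at most $\alpha$. The failure event is a function of $H$, so its $P$-probability is at most $\alpha+d$. ∎

### B.3 Orthogonality to All Orders

**Lemma 4.** *Suppose the $R_i$ are independent, and remain independent given a summary $\mathcal H$. Let $h_i(R_i)$ be bounded with mean zero. Let $X_i$ be a bounded function of $(R_i,\mathcal H)$ with $E[X_i\mid\mathcal H]=E[h_i\mid\mathcal H]$. Then, for every complex $z$,*
$$E\prod_i(1+zX_i)=1.$$
*In particular, $E(\sum_iX_i)^2=\sum_iEX_i^2$.*

*Proof.* Using conditional independence twice,
$$E\Big[\prod_i(1+zX_i)\,\Big|\,\mathcal H\Big]=\prod_i\big(1+zE[h_i\mid\mathcal H]\big)=E\Big[\prod_i(1+zh_i)\,\Big|\,\mathcal H\Big].$$
The right side has mean one by unconditional independence. The last claim follows from the coefficient on $z^2$. ∎

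### B.4 Proof of Theorem 2

(a) Condition on $G$, and let $z_i(U_i)=L^{-1}\sum_vw_{iv}(1-2U_{iv})$, summed over all of $i$'s tie-breakers. The conditional distributions found in the proof of Theorem 1(a) give
$$E_Q[z_i\mid H]=Z_i,\qquad E_P[z_i/p_i\mid H]=Z_i/\ell_i. \tag{3}$$
Also $E_P[z_i/p_i]=\int z_i=0$. Lemma 4 therefore applies under $P$ with $h_i=\eta_iz_i/p_i$ and $X_i=\eta_iZ_i/\ell_i$.

Since $|\lambda X_i|\le1/2$, the two products $\prod_i(1\pm\lambda X_i)$ are positive with mean one. With probability at least $1-\alpha$, both are at most $2/\alpha$. Because $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, on this event
$$\Big|\sum_iX_i\Big|\le\lambda\sum_iX_i^2+\frac{\log(2/\alpha)}\lambda.$$
The result follows from $|X_i|\le e^\varepsilon|Z_i|$ and $|X_i-\eta_iZ_i|\le(e^\varepsilon-1)|Z_i|$.

(b) Both $\sum_i|Z_i|$ and $\sum_iZ_i^2$ are at most $N$, which is $O_P(n^{2/3})$ by Theorem 1(b). Taking $\lambda=n^{-1/3}$ in (a) gives $F(\hat\beta-\beta)=O_P(n^{1/3})$. Now divide by $F$.

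(c) Let $\phi$ be the density proportional to $(1/4-y^2)_+^3$. For small $b>0$, let $\phi_b(y)=\phi(y+b)$, and write $x_-=\max(-x,0)$. Draw the pairs $(R_i,\eta_i)$ i.i.d. from one of two models. In model 0, $\beta=0$ and the density is $g(x)\phi(y)$. In model 1, $\beta=b$ and the density is proportional to
$$\pi(x,y)=g(x)\,\mathrm{median}\{\phi(y)e^{-x_-},\ \phi_b(y),\ \phi(y)e^{x_-}\}.$$
In both models $|\eta_i|\le1$, and the density of $R_i$ given $\eta_i$ is $2$-smooth.

Compare $\pi$ with the density $\pi^*(x,y)=g(x)\phi(y+b\mathbf 1\{x<0\})$. The two agree unless $-|\log(\phi_b(y)/\phi(y))|<x<0$, and both lie between $g\phi$ and $g\phi_b$. Hence
$$\iint(\sqrt\pi-\sqrt{\pi^*})^2\le\int\min\{1,|\log(\phi_b/\phi)|\}\,(\sqrt\phi-\sqrt{\phi_b})^2\le14\int|\phi^{1/3}-\phi_b^{1/3}|^3=O(b^3).$$
For the middle step, let $u\in[0,1]$ be the cube root of the ratio of the smaller to the larger of $\phi$ and $\phi_b$. Then use $\min\{1,3\log(1/u)\}\le6(1-u)$ and $1-u^{3/2}\le\frac32(1-u)$. The last step holds because $\phi^{1/3}$ is Lipschitz with bounded support.

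Normalizing $\pi$ at most doubles the $L^2$ distance between the square roots. So replacing it by $\pi^*$ changes the distribution of the data by $O(\sqrt{nb^3})$ in total variation.

Under $\pi^*$ with $\beta=b$, the $R_i$ have density $g$ and
$$Y_i=e_i+b\,(D_i-\mathbf 1\{R_i<0\}),$$
where the $e_i\sim\phi$ are independent of the tie-breakers. In model 0, $Y_i=e_i$. The number of shifted outcomes is $|\#\{i:R_i<0\}-n/2|$, whose mean is at most $\sqrt n$. Each contributes $O(b^2)$ to the squared Hellinger distance, since $\sqrt\phi$ is Lipschitz.

Take $b=2cn^{-1/3}$ with $c$ small. For large $n$, the data distributions in models 0 and 1 are then within $1/2$ in total variation. Any estimator must therefore err by at least $b/2$ with probability at least $1/4$ in one of the models, and hence for some value of $\eta$. ∎

This market meets the relevance condition in (b). In both models the sample median is $O_P(n^{-1/2})$ and $R_i$ has density $g\,(1+O(b))$. With $w_{iv}=1$ and a cell centered at zero, $F/(n\delta)\to g(0)/4$ in probability.

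### B.5 Proof of Theorem 3

Constants $c$ below depend only on $L,\Lambda,p,K$. Let $s$ be a school on $i$'s list with a tie-breaker of its own. By Lemma 2(b), given $H^*$ and $i$'s other coordinates, there are four cases:

1. $i$ is seated at $s$ and has the runner-up's priority. Then $R_{is}$ has density proportional to $f_i$ on $(-\infty,\tau_s)$.
2. $i\ne r(s)$ is waiting at $s$ and has the runner-up's priority. The density is proportional to $f_i$ on $(\tau_s,\infty)$.
3. $i=r(s)$, so $R_{is}=\tau_s$.
4. Otherwise, the density is proportional to $f_i$ on the whole line.

*An orthogonal approximation.* Write $f_i(x)$ for the density as a function of coordinate $s$, suppressing the other coordinates. Define
$$\Phi_{is}(x)=\delta\int_{-1}^0K(u)f_i(x+\delta u)\,du,\qquad h_{is}=\Phi_{is}'/f_i.$$
The function $h_{is}$ does not involve cutoffs, and $|h_{is}|\le c\delta$. Since $f_i$ is integrable with a Lipschitz logarithm, $\Phi_{is}$ vanishes at $\pm\infty$. So $h_{is}$ has mean zero.

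When $s$ has a runner-up, let
$$b_{is}=\frac{\int K((x-\tau_s)/\delta)f_i(x)\,dx}{\int_{\tau_s}^{\tau_s+\delta}f_i(x)\,dx}.$$
Taylor's theorem and the moment conditions on $K$ give $|b_{is}|\le c\delta^p$. Set
$$X_{is}=K_{is}-b_{is}\mathbf 1\{\text{case 2},\ R_{is}\le\tau_s+\delta\}+h_{is}\mathbf 1\{\text{case 3}\}. \tag{4}$$

Over the range of $R_{is}$, the integrals of $X_{is}f_i$ and $h_{is}f_i$ both equal $\Phi_{is}(\tau_s)$ in case 1, $-\Phi_{is}(\tau_s)$ in case 2, and zero in case 4. In case 3, $X_{is}=h_{is}$. Thus $E[X_{is}\mid H^*]=E[h_{is}\mid H^*]$, and Lemma 4 applies to $X_i=\sum_sW_{is}X_{is}$.

*Counting applicants near cutoffs.* Let $M$ count the applicants who are in case 1 or 2 at some $s$ with $|R_{is}-\tau_s|\le\delta$. Smoothness implies $f_i(x)\le\Lambda\int_x^\infty f_i$ and $f_i(x)\le\Lambda\int_{-\infty}^xf_i$. Given $H^*$, applicants are therefore counted independently, each with probability at most $L\Lambda\delta$. It follows that, for $t\ge0$,
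$$EM\le cn\delta,\qquad EM^2\le c\big(n\delta+(n\delta)^2\big),\qquad Ee^{tM}\le\exp\{cn\delta(e^t-1)\}. \tag{5}$$
Each school has at most one runner-up, so (4) gives
$$\Big|B-\sum_iX_i\Big|\le c(\delta^pM+\delta S),\qquad\sum_i(X_i-B_i)^2\le cn\delta^2,\qquad\sum_iX_i^2\le c(M+n\delta^2). \tag{6}$$

*Part (a).* By Lemma 4, (5), and (6), $E(\sum_iX_i)^2\le cn\delta$. Combining this with the first bound in (6) and the bound on $EM^2$ proves the claim.

*Part (b).* McLeish (1974, Theorem 2.1) shows that the sums $\sum_ix_{ni}$ of an array converge to a standard normal under three conditions:

- $\max_i|x_{ni}|\to0$ in probability;
- $\sum_ix_{ni}^2\to1$ in probability;
- for each real $t$, the products $\prod_i(1+\sqrt{-1}\,tx_{ni})$ are uniformly integrable with means tending to one.

Take $x_{ni}=X_i/(\sigma\sqrt{n\delta})$. The first condition holds because $X_i$ is bounded. The rate conditions imply $\delta\to0$, so the second follows from (6) and the convergence of $V/(n\delta)$. The products have mean one by Lemma 4. Their squared moduli are at most $\exp(t^2\sum_ix_{ni}^2)$, whose mean is bounded by (5) and (6). This gives the third condition.

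Finally, (5) and (6) show that
$$\frac{B-\sum_iX_i}{\sqrt{n\delta}}=O_P\big(\sqrt{n\delta^{2p+1}}+S\sqrt{\delta/n}\big)=o_P(1).$$

*Part (c).* Let $q\to\infty$. Take $S=q^3$ schools, each with $q$ seats and $2q$ applicants of its own, and set $\delta=2a^2/q^2$. Then $n\delta=4a^2q^2$, $n\delta^{2p+1}\to0$, and $S\sqrt{\delta/n}=a$.

At each school, half the applicants have $W_{is}=1$ and density $g(x-1)$. The other half have $W_{is}=-1$ and density $g(x+1)$. These densities satisfy Assumption 3 for a suitable $\Lambda$. The cutoffs are i.i.d. across schools and tend to zero in probability.

Given $H^*$, a seated applicant contributes an expected
$$\delta\,(1+O(\delta))\,\frac{f_i(\tau_s)}{\int_{-\infty}^{\tau_s}f_i}\int_{-1}^0K^2$$
to $V$. A symmetric expression applies to waiting applicants other than the runner-up. These ratios are bounded, and the seated share of each group tends to $\int_{-\infty}^0f_i$. The conditional variance of $V$ is $O(n\delta)$. Hence $V/(n\delta)\to\sigma^2=g(1)\int K^2$ in probability.

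Whichever group the runner-up belongs to, her value of $W_{is}h_{is}/\delta$ is bounded and tends to $\tanh(1/2)$ in probability. By (4),
$$B=\sum_iX_i-\delta S\{\tanh(1/2)+o_P(1)\}+O_P(n\delta^{p+1}).$$
The normal limit for $\sum_iX_i$ in part (b) did not use the restriction on $S$. So $B/\sqrt V$ converges to a normal distribution with unit variance and mean $-a\tanh(1/2)/\sigma$. ∎
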